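\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=2pt,topsep=4pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\rms}[1]{\norm{#1}_{L^2}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
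\newcommand{\tT}{\widetilde\Theta}
\newcommand{\cH}{\mathcal H}
\newcommand{\Lad}{\Lambda_{\rm ad}}
\newcommand{\Lob}{\Lambda_{\rm ob}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\sh}{\operatorname{sh}}

\title{\bfseries Oracle Complexity of Finite-Sum Monotone Inclusions\\ under Arbitrary Convex Bounds on Component Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the oracle complexity of finite-sum monotone inclusions under every convex Lipschitz-type bound on the sizes of the component differences. Such a bound is a convex set $K\subset\R^n_+$; mean-square Lipschitz continuity corresponds to a Euclidean ball. The complexity of reaching residual $\varepsilon$ from distance $R$ is $\tT(n+\Lad(K)R/\varepsilon)$, where $\Lad(K)$ is obtained by \emph{counting} the coordinate cubes contained in $K$. The lower bound applies to all randomized algorithms, with no span restriction. For algorithms that choose their components in advance, the complexity is $\tT(n+\Lob(K)R/\varepsilon)$, where $\Lob(K)$ is obtained by \emph{packing} the same cubes. It follows that adaptive component selection can save a factor $n^{1/4}$, and never more, up to logarithms. Uniform sampling is near-optimal under every permutation-invariant bound, and under a first-moment bound no method improves polynomially on full evaluations. Under the standard weighted mean-square condition, our algorithm improves the known accuracy-dependent term by a factor of up to about $\sqrt n$.
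\end{abstract}

\section{Introduction}
This paper concerns the inclusion
\begin{equation}\label{eq:problem}
0\in F(x)+G(x),\qquad F=\frac1n\sum_{i=1}^nF_i,
\end{equation}
with $F$ monotone and $G$ maximally monotone. An algorithm starts within distance $R$ of a solution and evaluates components $F_i$ and resolvents of $G$. It must return $y$ and $g\in G(y)$ with $\E\norm{F(y)+g}\le\varepsilon$.

For mean-square $L$-Lipschitz components, Zhou~\cite{zhou26} showed that the complexity of linear-span algorithms is $\Theta(n+\sqrt nLR/\varepsilon)$, sharpening a bound of Cai, Alacaoglu and Diakonikolas~\cite{cad24}. Zhou also points out that the lower bound depends on how smoothness is normalized. The mean square is one choice among many. One may instead know a separate Lipschitz constant for each component, a weighted mean square, another moment, or that only a few groups of components vary at a time. The usual approach converts this knowledge into a mean-square constant $L_q$ for a sampling distribution $q$ and pays $\tO(n+\sqrt nL_qR/\varepsilon)$~\cite{cad24}. This leaves open what the conversion loses, whether a fixed sampling distribution is the right tool, and which feature of a smoothness assumption determines the complexity.

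We answer these questions for all such assumptions together. Each of them says that the \emph{slope vector}
\begin{equation}\label{eq:slope}
s(x,y)=\left(\frac{\norm{F_i(x)-F_i(y)}}{n\norm{x-y}}\right)_{i=1}^n,\qquad x\ne y,
\end{equation}
stays in a convex, downward closed set $K\subset\R^n_+$. For $a>0$, let
\[
\cH_a=\{E\subseteq[n]:a\one_E\in K\}
\]
be the sets of components that may have slope $a$ simultaneously. Let $n_t(a)$ be the number of $t$-element sets in $\cH_a$, and let $\nu_t(a)$ be the largest number of pairwise disjoint ones. Define
\begin{equation}\label{eq:Lambda}
\Lad(K)=\max_{a>0,\ t\in[n]}a\sqrt t\,\bigl(t!\,n_t(a)\bigr)^{1/t},
\qquad
\Lob(K)=\max_{a>0,\ t\in[n]}a\sqrt t\,\bigl(t\,\nu_t(a)\bigr).
\end{equation}
We prove that the complexity of \eqref{eq:problem} is $\tT(n+\Lad R/\varepsilon)$. For \emph{oblivious} algorithms, whose component indices do not depend on the responses, it is $\tT(n+\Lob R/\varepsilon)$.

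The formulas can be read as follows. Acting in orthogonal directions, $t$ components of slope $a$ form a link of strength $a\sqrt t$. A hard chain can contain about $a\sqrt tR/\varepsilon$ such links. The last factor in each formula is the cost of finding the components responsible for one link. Our algorithm shows that, up to logarithms, there is no other obstruction beyond one full evaluation.

Table~\ref{tab:main} lists some cases. In its last three rows the algorithm can be polynomially faster than the bound of~\cite{cad24} with the best $q$. In the last row it is polynomially faster than every oblivious method. Our upper and lower bounds differ by logarithmic factors, so in the first row the result of~\cite{zhou26} remains sharper within its oracle model. The set $K$ is known to the algorithm, and only oracle calls are counted.

\begin{table}[tbp]
\centering\small
\caption{Coefficient of $R/\varepsilon$ in the component complexity, with logarithms suppressed. Here $d_i=\norm{F_i(x)-F_i(y)}/\norm{x-y}$ and $q$ is a positive probability vector. The blocks $B_l$ partition $[n]$ into $\sqrt n$ sets of size $\sqrt n$. The last column is both an upper and a lower bound.}\label{tab:main}
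\begin{tabular}{@{}llll@{}}
\toprule
Smoothness & Condition & Upper bound from \cite{cad24,zhou26} & \textbf{Theorems~\ref{thm:upper} and~\ref{thm:lower}}\\
\midrule
Mean square & $\frac1n\sum_id_i^2\le L^2$ & $\sqrt nL$ & $\sqrt nL$\\[2pt]
$p$th moment, $p\ge1$ & $\frac1n\sum_id_i^p\le L^p$ & $n^{\max\{1/p,1/2\}}L$ & $n^{\max\{1/p,1/2\}}L$\\[2pt]
Weighted mean square & $\sum_id_i^2/(n^2q_i)\le L^2$ & $\sqrt nL$ & $L\sum_i\sqrt{q_i}$\\[2pt]
Individual constants & $d_i\le L_i$, $L_1\ge\dots\ge L_n$ & $n^{-1/2}\sum_iL_i$ & $n^{-1}\max_kk^{3/2}L_k$\\[2pt]
Blockwise & $n^{-1/2}\sum_l\max_{i\in B_l}d_i\le L$ & $n^{3/4}L$ & $\sqrt nL$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Problem setup}
Unmarked norms are Euclidean, $\rms X=(\E\norm X^2)^{1/2}$, and $J_A=(I+A)^{-1}$. We write $s_{(1)}\ge\dots\ge s_{(n)}$ for the sorted entries of $s$. A \emph{slope body} is a compact convex set $K\subset\R^n_+$ that contains a nonzero vector and is downward closed: $0\le s'\le s\in K$ implies $s'\in K$.

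\begin{assumption}\label{ass:main}
The mean $F:\R^d\to\R^d$ is monotone, $G$ is maximally monotone, and $s(x,y)\in K$ whenever $x\ne y$. Some solution $u^*$ of \eqref{eq:problem} satisfies $\norm{u_0-u^*}\le R$. The algorithm is given the slope body $K$, the point $u_0$, and the bound $R$.
\end{assumption}

As in~\cite{zhou26}, the components need not be monotone. The mean is Lipschitz with constant $L_K=\max_{s\in K}\norm s_1$. Throughout,
\[
0<\varepsilon\le L_KR/2,\qquad \ell=\log(2nL_KR/\varepsilon),
\]
and $\tO,\tT$ hide only universal constants and universal powers of $\ell$.

\paragraph{Accuracy and cost.}
An algorithm may choose its query points, stopping time and output as arbitrary measurable functions of the responses and a random seed. An \emph{adaptive} algorithm chooses the component indices in the same way. For an \emph{oblivious} algorithm, the index sequence is a function of the seed alone. Cyclic orders, reshuffling, and fixed importance sampling with random full evaluations are all oblivious, as are the methods of~\cite{cad24,zhou26}. The cost of an algorithm is the supremum of its expected number of component calls over all instances, in all dimensions, that satisfy Assumption~\ref{ass:main}.

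\paragraph{Elementary bounds.}
The symbol $\Lambda$ stands for $\Lad(K)$ in the adaptive model and for $\Lob(K)$ in the oblivious model. The maxima in \eqref{eq:Lambda} exist by compactness. If $s\in K$ and $s_{(t)}>0$, the indices of the $t$ largest entries form a member of $\cH_{s_{(t)}}$. Since $(t!)^{1/t}\ge t/e$, in both models
\begin{equation}\label{eq:elementary}
s_{(1)}\le\Lambda,\qquad s_{(t)}\le e\Lambda t^{-3/2},\qquad L_K\le8\Lambda.
\end{equation}

\subsection{Examples}
The following estimates, proved in Appendix~\ref{app:examples}, give the last column of Table~\ref{tab:main}.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $K$ be permutation invariant, and let $L_{\rm ms}=\sqrt n\max_{s\in K}\norm s$ be the mean-square constant it implies. Then $\Lad\le\sqrt nL_{\rm ms}\le e\sqrt{1+\log n}\,\Lad$. The $p$th moment condition has $\Lad=\Theta(n^{\max\{1/p,1/2\}}L)$.
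\item The weighted mean-square condition has $\Lad\le L\sum_i\sqrt{q_i}\le(1+\log n)\Lad$.
\item Individual constants $L_1\ge\dots\ge L_n$ give $\Lad\le n^{-1}\max_kk^{3/2}L_k\le e\Lad$.
\item The blockwise condition has $\sqrt nL\le\Lad\le\sqrt{en}\,L$ and $\Lob\ge n^{3/4}L$.
\item Every slope body satisfies $\Lob\le\sqrt e\,n^{1/4}\Lad$.
\end{enumerate}
\end{proposition}

\subsection{Related work}
\paragraph{Variance reduction for monotone problems.}
Finite-sum methods with a fixed sampling distribution were developed in~\cite{pb16,cjst19,am22}, and residual guarantees in~\cite{cad24,zhou26}. Our inner iteration takes from~\cite{cjst19,am22} the idea of pulling the iterate toward a reference point, and applies it on logarithmically many time scales at once. It also uses the correction step of Tseng~\cite{tseng00}. Our outer loop follows Zhou~\cite{zhou26}: it passes an operator estimate from stage to stage and treats its error as a constant shift.

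\paragraph{Adaptive sampling.}
Sampling distributions for finite-sum minimization can be learned online~\cite{es20,zlk23}. The bounds of~\cite{zlk23}, for example, are expressed through the sampling variance accumulated along the run. For computing a scalar mean, Heinrich~\cite{heinrich24} proved that adaptivity can gain a factor of order $n^{1/4}$ on mixed-norm balls. Our blockwise example is such a ball, so the exponent in that example is his. Here we treat every slope body and the full inclusion problem. Our estimator uses fingerprints and containers in the sense of~\cite{bms15,st15}. We construct them by a halving argument, as in~\cite{littlestone88}, and analyze them by sample compression~\cite{lw86}.

\paragraph{Lower bounds.}
Chain constructions for finite sums appear in~\cite{ws16,hxz24,zhou26}. For individually smooth nonconvex sums, Peng, Tang and Jia~\cite{ptj26} hide each direction weakly across many components. Arjevani et al.~\cite{arjevani23} confine oracle noise to the frontier of a chain. Censor and Shehu~\cite{cs26}, adapting earlier gated constructions, combine a gated contraction, a radial projection and a random embedding to handle unrestricted queries to a monotone operator. We use versions of all three ideas. The difficulty specific to our setting is to keep the slopes of a long chain inside an arbitrary convex set while preserving monotonicity.

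\section{Algorithm and Complexity}
The algorithm has two parts. The first estimates $F(x)-F(y)$ with error $\delta\norm{x-y}$ using $\tO(\Lambda/\delta)$ calls. The second solves \eqref{eq:problem} from one full evaluation and such estimates.

\subsection{Containers for the active components}
The components whose slope is about $a$ form an unknown member of $\cH_a$. A few elements of such a set determine a short list that contains the others.

\begin{lemma}[Containers]\label{lem:container}
Let $a,\omega>0$ and $\tau=\lfloor3(\Lambda/(a\omega))^2\rfloor$. There are sets $C(D)\subseteq[n]$, indexed by $D\in\cH_a$ and of size at most $2\omega$, with the following property. Every $X\in\cH_a$ has a subset $D$, called its fingerprint, such that
\[
|D|\le\tau,\qquad X\subseteq D\cup C(D).
\]
In the oblivious model, $C(D)$ does not depend on $D$.
\end{lemma}

\subsection{Estimating a difference}\label{sec:diff}
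We define $\Diff(x,y;\delta)$ for $0<\delta\le2\Lambda$. Put $\Delta_i=(F_i(x)-F_i(y))/(n\norm{x-y})$, with $\Delta_i=0$ if $x=y$. \emph{Reading} index $i$ means computing $\Delta_i$, which takes two calls. Set
\[
\ell_n=\log_2(8n),\qquad k=10\ell_n^{3/2}\Lambda/\delta.
\]
If $k\ge n$, read every index and return $F(x)-F(y)$. Otherwise let $j^*=\lceil\log_2(n/k)\rceil$ and start a running sum at zero. For each amplitude $a=2^{-h}\Lambda$ with $1\le h\le\lceil2\log_2n\rceil$, the set
\[
E_a=\{i:a<\norm{\Delta_i}\le2a\}\in\cH_a
\]
is treated in two steps.
\begin{enumerate}
\item \emph{Pilot samples.} Put $C_{j^*}=[n]$. For $j=j^*,\dots,1$, read each index of $C_j$ independently with probability $2^{-j}$. Let $X$ be the sampled indices that belong to $E_a$. Take the fingerprint $D$ of $X$ from Lemma~\ref{lem:container} with $\omega=2^{j-1}k$, and put $C_{j-1}=C_j\cap C(D)$.
\item \emph{Estimation samples.} Put $C_{-1}=\emptyset$. For $0\le j\le j^*$, use fresh randomness to read each $i\in C_j\setminus C_{j-1}$ independently with probability $2^{-j}$. If the index read lies in $E_a$, add $2^j\Delta_i$ to the sum.
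\end{enumerate}
Finally, read one uniform index $i$, and add $n\Delta_i$ if it belongs to none of the sets $E_a$. Return $\norm{x-y}$ times the sum.

Each pilot step halves the bound on the container size, so the sampling rate can double at no extra cost. The active indices that it discards are few enough to be estimated at the old rate.

\begin{lemma}[Difference estimator]\label{lem:diff}
For $0<\delta\le2\Lambda$, the vector $\Diff(x,y;\delta)$ has mean $F(x)-F(y)$ and mean-square error at most $\delta^2\norm{x-y}^2$. Its expected cost is $\cO(\ell_n^{7/2}\Lambda/\delta)$. In the oblivious model, the indices it reads do not depend on the responses or on $x,y$.
\end{lemma}

\subsection{The multilevel iteration}
Set
\begin{equation}\label{eq:parameters}
\mu=\frac{\varepsilon}{3R},\qquad B(x)=G(x)+\mu(x-u_0),\qquad \lambda_j=2^{1-j}L_K,\qquad \bar r=\left\lceil\log_2\frac{6\lambda_0}{\mu}\right\rceil,
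\end{equation}
and let $P$ be the least positive integer with $2^P\ge8(P+1)\lambda_0/\mu$. The routine \textsc{Contract} in Algorithm~\ref{alg:main} keeps reference points $w_0,\dots,w_P$ and an operator estimate $v_j$ at each. Level $j$ is renewed every $2^j$ steps, with accuracy proportional to $2^{-j}$. By Lemma~\ref{lem:diff}, all levels then have the same total cost bound. Each step solves
\begin{equation}\label{eq:step}
0\in v_0+B(y)+\sum_{j=0}^P\lambda_j(y-w_j).
\end{equation}
This takes one resolvent: $y=J_{G/\sigma}\bigl((\mu u_0+\sum_j\lambda_jw_j-v_0)/\sigma\bigr)$, where $\sigma=\mu+\sum_j\lambda_j$.

\begin{algorithm}[tbp]
\caption{Multilevel splitting with container sampling}\label{alg:main}
\begin{algorithmic}[1]
\State $x_0\gets u_0$ and $\hat v_0\gets F(u_0)$.
\For{$r=0,\dots,\bar r-1$}
 \State $x_{r+1}\gets\textsc{Contract}(x_r,\hat v_r)$.
 \State $\hat v_{r+1}\gets\hat v_r+\Diff(x_{r+1},x_r;\mu/5)$.
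\EndFor
\State $y\gets J_{B/\lambda_0}(x_{\bar r}-\hat v_{\bar r}/\lambda_0)$ and $g\gets\lambda_0(x_{\bar r}-y)-\hat v_{\bar r}-\mu(y-u_0)$.
\State \Return $(y,g)$.
\Statex
\Procedure{Contract}{$x,v$}
 \State $w_0,\dots,w_P\gets x$ and $v_P\gets v$.
 \For{$k=0,\dots,2^P-1$}
  \For{$j=P-1,\dots,0$ such that $2^j$ divides $k$}
   \State If $j\ge1$ and $k\ge1$, set $w_j\gets2^{-j}(y_{k-2^j}+\dots+y_{k-1})$.
   \State $v_j\gets v_{j+1}+\Diff(w_j,w_{j+1};\lambda_j/8)$.\label{line:level}
  \EndFor
  \State Let $y_k$ solve \eqref{eq:step}.
  \State $w_0\gets y_k-\lambda_0^{-1}\Diff(y_k,w_0;\lambda_0/8)$.\label{line:tseng}
 \EndFor
 \State \Return $2^{-P}\sum_ky_k$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Complexity guarantee}
\begin{theorem}[Upper bound]\label{thm:upper}
Let $K$ be any slope body. Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:main} returns $y$ and $g\in G(y)$ with $\rms{F(y)+g}\le\varepsilon$. Its expected number of component calls is at most
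\[
n+C\ell^7\,\frac{\Lambda R}{\varepsilon},
\]
and it uses at most $C\ell^2L_KR/\varepsilon$ resolvents, where $C$ is universal. This holds with $\Lambda=\Lad(K)$, and it holds with $\Lambda=\Lob(K)$ for an oblivious algorithm.
\end{theorem}

Appendix~\ref{app:diff} proves Lemmas~\ref{lem:container} and~\ref{lem:diff}, and Appendix~\ref{app:upper} proves the theorem. The level-$j$ error is reused for $2^j$ steps, so it is correlated with the iterates. It is conditionally centered given $w_j$, however, and the remaining error term is absorbed by the pull toward $w_j$ and $w_{j+1}$ in \eqref{eq:step}. The losses from different levels therefore add. A recursive use of inner solvers would multiply them.

\section{Lower Complexity Bound}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $K$ be any slope body and $0<\varepsilon\le L_KR/2$. Suppose a randomized algorithm achieves $\E\norm{F(y)}\le\varepsilon$ on every instance of Assumption~\ref{ass:main} with $G=0$. Then its worst-case expected cost $M$ satisfies
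\[
M\ge c\left(n+\frac{\Lad(K)R}{\ell^3\,\varepsilon}\right)
\]
for a universal $c>0$. If the algorithm is oblivious, the same holds with $\Lob(K)$ in place of $\Lad(K)$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The hard operator is a multiple of the identity minus a nonexpansive chain. Each stage of the chain is assigned to an independent random $t$-element member of $\cH_a$. Two further devices are needed.

\paragraph{Why partial knowledge does not help.}
A fraction of the responsible components already reveals a vector correlated with the next direction of the chain. We therefore make each stage a $t$-ary tree of polylogarithmic depth $b$, in which each responsible component appends its own letter to a word. If a fraction $\phi$ of these components is known, the attainable correlation at the leaves is $\phi^{b/2}$. A very small threshold then blocks the next stage until almost all of them have been found.

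\paragraph{Why the slopes stay in $K$.}
If all $m$ stages acted through their hidden components at once, the slope vector could leave $K$ by a factor $\sqrt m$. We let the hidden components of a stage act only where that stage has more than twice the norm of every later stage. Only logarithmically many stages qualify at any point. The rest of the work is done by a fixed public set of components, whose responses concern only coordinates that are already known.

\begin{corollary}[Complexity for every slope body]\label{cor:optimal}
The optimal cost is $\tT(n+\Lad(K)R/\varepsilon)$ for adaptive algorithms and $\tT(n+\Lob(K)R/\varepsilon)$ for oblivious algorithms.
\end{corollary}

Combining this with Proposition~\ref{prop:examples} describes what the choice of sampling can achieve.

\begin{corollary}[The power of adaptive sampling]\label{cor:gap}
Up to powers of $\ell$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
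\item For every $K$, the oblivious complexity is at most $n^{1/4}$ times the adaptive complexity.
\item The blockwise condition attains this ratio when $LR/\varepsilon\ge\sqrt n$. Its adaptive complexity is then $\sqrt nLR/\varepsilon$, and its oblivious complexity is $n^{3/4}LR/\varepsilon$.
\item For every permutation-invariant $K$, the bound $\cO(n+\sqrt nL_{\rm ms}R/\varepsilon)$ of~\cite[Theorem~1]{zhou26}, obtained with uniform sampling, is optimal among all randomized algorithms.
\item Under the first-moment condition $\frac1n\sum_i\norm{F_i(x)-F_i(y)}\le L\norm{x-y}$, the complexity is $nLR/\varepsilon$.
\end{enumerate}
\end{corollary}

In case (d), sampling in proportion to $\norm{F_i(x)-F_i(y)}$ would give an estimator with second moment at most $L^2\norm{x-y}^2$. This is the ideal distribution that online samplers try to track~\cite{zlk23}. The lower bound shows that, in the worst case, no algorithm can turn this small variance into a polynomial saving over full evaluations.

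\section{Conclusion}
Up to logarithmic factors, the complexity of a finite-sum monotone inclusion is determined by the coordinate cubes inside its slope body. Counting them gives the adaptive complexity and packing them gives the oblivious complexity. The largest ratio between the two is $n^{1/4}$.

We have not optimized the logarithms, and we do not know a formula that is tight up to constants for every $K$. For a general $K$ the containers may take exponential time to compute, so efficient versions for structured bodies would be useful. The hard instances have nonlinear components that need not be monotone. The corresponding classifications for affine components and for convex minimization remain open.

\appendix
\section{Containers and the Difference Estimator}\label{app:diff}
\subsection{Proof of Lemma~\ref{lem:container}}
Write $\beta=\Lambda/(a\omega)$. The family $\cH_a$ is closed under taking subsets.

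\emph{Adaptive model.} For $D\subseteq[n]$, define
\[
Z(D)=\sum_{E\in\cH_a,\ E\supseteq D}|E\setminus D|!\;\omega^{-|E\setminus D|}.
\]
For $D\in\cH_a$, counting each $E\supsetneq D$ once for every element of $E\setminus D$ gives
\[
Z(D)=1+\frac1\omega\sum_{i\notin D}Z(D\cup\{i\}).
\]
Hence $C(D)=\{i\notin D:Z(D\cup\{i\})\ge Z(D)/2\}$ has at most $2\omega$ elements.

Given $X\in\cH_a$, start with $D=\emptyset$. While $X\setminus(D\cup C(D))$ is nonempty, add its least element to $D$. Each addition at least halves $Z(D)$, and $Z(D)\ge1$ because $D\subseteq X$. The process therefore stops with $|D|\le\log_2Z(\emptyset)$. By \eqref{eq:Lambda}, $t!\,n_t(a)\,\omega^{-t}\le(\beta/\sqrt t)^t\le\beta^t/\sqrt{t!}$ for $t\ge1$. Cauchy--Schwarz gives
\[
Z(\emptyset)\le\sum_{t\ge0}\frac{\beta^t}{\sqrt{t!}}
\le\Bigl(\sum_{t\ge0}\frac{(2\beta^2)^t}{t!}\Bigr)^{1/2}\Bigl(\sum_{t\ge0}2^{-t}\Bigr)^{1/2}=\sqrt2\,e^{\beta^2}.
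\]
Thus $|D|\le\frac12+\frac32\beta^2$. If $|D|\ge1$, then $|D|/2\le|D|-\frac12\le\frac32\beta^2$. In all cases $|D|\le\lfloor3\beta^2\rfloor$.

\emph{Oblivious model.} Let $t=\lfloor\beta^2\rfloor+1$. Let $C$ be the union of a largest family of disjoint $t$-element members of $\cH_a$; it is empty if there are none. By \eqref{eq:Lambda}, $|C|\le\Lambda/(a\sqrt t)\le\omega$. For $X\in\cH_a$, the set $D=X\setminus C$ has fewer than $t$ elements, since otherwise the family could be enlarged. So $|D|\le\tau$, and we take $C(D)=C$. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}
We have $k\ge1$ because $\delta\le2\Lambda$. If $k\ge n$, the answer is exact and costs at most $2k$ calls. Assume $k<n$.

\emph{Cost.} There are at most $2\ell_n$ amplitudes, and $j^*\le\ell_n$. Every container satisfies $|C_j|\le2^{j+1}k$. Each pilot or estimation sample therefore has expected size at most $2k$. The total is $\cO(k\ell_n^2)=\cO(\ell_n^{7/2}\Lambda/\delta)$. In the oblivious model all $C_j$ are deterministic, so the indices depend only on the seed.

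\emph{Discarded indices.} Fix $a$ and $j\ge1$, condition on $C_j$, and put $E'=E_a\cap C_j$. The fingerprint bound at this step is
\begin{equation}\label{eq:tau}
\tau\le12\cdot4^{-j}\frac{\Lambda^2}{a^2k^2}.
\end{equation}
We claim that
\begin{equation}\label{eq:discard}
\E|E'\setminus C_{j-1}|\le2^j\tau\ell_n.
\end{equation}
If $\tau=0$, every fingerprint is empty. Lemma~\ref{lem:container} applied to $E'$ gives $E'\subseteq C(\emptyset)$, and nothing is discarded.

Let $\tau\ge1$. For each of the at most $(n+1)^\tau$ possible fingerprints $D$, put $Y_D=E'\setminus(D\cup C(D))$. The pilot sample misses this fixed set with probability at most $\exp(-2^{-j}|Y_D|)$. It always misses $Y_{\widehat D}$, where $\widehat D$ is the fingerprint actually chosen. A union bound gives
\[
\Prob\bigl(2^{-j}|Y_{\widehat D}|\ge\tau\log(n+1)+u\bigr)\le e^{-u}\qquad(u\ge0).
\]
So $\E|Y_{\widehat D}|\le2^j(\tau\log(n+1)+1)$. The discarded indices lie in $Y_{\widehat D}\cup\widehat D$, and $2+\log(n+1)\le\ell_n$. This proves \eqref{eq:discard}.

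\emph{Mean and variance.} By \eqref{eq:elementary}, $\norm{\Delta_i}\le\Lambda$. Each index thus belongs to exactly one $E_a$, or belongs to none and has $\norm{\Delta_i}\le\Lambda/n^2$. Conditional on all pilot samples, the terms of the running sum are independent and their means add up to $\sum_i\Delta_i$. The estimator is therefore unbiased, and its variance is the expectation of its conditional variance.

Level $j=0$ is exact. By \eqref{eq:tau} and \eqref{eq:discard}, each pair $(a,j)$ with $j\ge1$ contributes at most
\[
2^j(2a)^2\,\E|E'\setminus C_{j-1}|\le48\ell_n\Lambda^2/k^2.
\]
The final uniform sample has norm at most $\Lambda/n\le\Lambda/k$. The variance of the sum is at most $(96\ell_n^3+1)\Lambda^2/k^2\le\delta^2$. \qed

\section{Proof of the Upper Bound}\label{app:upper}
We use standard facts from~\cite{bc17}. For a maximally monotone $A$, both $J_A$ and $I-J_A$ are nonexpansive. For each vector $e$, the operator $F+B+e$ is maximally monotone and $\mu$-strongly monotone. It has a unique zero $z(e)$, and strong monotonicity gives
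\begin{equation}\label{eq:shift}
\norm{z(e)-z(e')}\le\norm{e-e'}/\mu.
\end{equation}
Since $z(0)=J_{(F+G)/\mu}(u_0)$ and this resolvent fixes $u^*$, we have $\norm{u_0-z(0)}\le R$.

Every call to $\Diff$ uses fresh randomness. Its accuracy parameter is at most $\lambda_0/8\le2\Lambda$ by \eqref{eq:elementary}, so Lemma~\ref{lem:diff} applies conditionally on the past.

\subsection{The multilevel contraction}
\begin{lemma}\label{lem:contract}
For fixed $x,v$, let $e=v-F(x)$ and $z=z(e)$. The output $x^+$ of \textnormal{\textsc{Contract}}$(x,v)$ satisfies $\E\norm{x^+-z}^2\le\frac1{16}\norm{x-z}^2$.
\end{lemma}
\begin{proof}
Consider step $k$. Write $y=y_k$, and let $w_j$ be the reference points used in \eqref{eq:step}. Whenever level $j+1$ is renewed, level $j$ is renewed after it. Hence
\[
v_0=F(w_0)+e+\sum_{j<P}\xi_j,
\]
where $\xi_j$ is the error of the latest level-$j$ call in line~\ref{line:level}, and that call was made at the current pair $(w_j,w_{j+1})$. By \eqref{eq:step}, the vector $F(y)+e-v_0+\sum_j\lambda_j(w_j-y)$ belongs to $(F+B+e)(y)$. Strong monotonicity yields
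\begin{equation}\label{eq:one-step}
\begin{split}
\mu\norm{y-z}^2\le{}&\ip{F(y)-F(w_0)}{y-z}-\sum_{j<P}\ip{\xi_j}{y-z}\\
&+\sum_{j=0}^P\frac{\lambda_j}2\bigl(\norm{w_j-z}^2-\norm{y-z}^2-\norm{y-w_j}^2\bigr).
\end{split}
\end{equation}

Put $d_j=\rms{y-w_j}$. The point $w_j$ is determined before $\xi_j$ is drawn, so $\E\ip{\xi_j}{w_j-z}=0$. Also $\rms{\xi_j}\le\frac{\lambda_j}8\rms{w_j-w_{j+1}}\le\frac{\lambda_j}8(d_j+d_{j+1})$. Therefore
\begin{equation}\label{eq:noise}
-\E\ip{\xi_j}{y-z}\le\frac{\lambda_j}8(d_j+d_{j+1})d_j\le\frac3{16}\lambda_jd_j^2+\frac18\lambda_{j+1}d_{j+1}^2.
\end{equation}

Let $w_0^+$ be the point produced in line~\ref{line:tseng}. The estimate used there has conditional mean $F(y)-F(w_0)$. Its conditional second moment is at most $(L_K^2+\lambda_0^2/64)\norm{y-w_0}^2=\frac{17}{64}\lambda_0^2\norm{y-w_0}^2$. Expanding $\norm{w_0^+-z}^2$ gives
\begin{equation}\label{eq:tseng}
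\E\ip{F(y)-F(w_0)}{y-z}\le\frac{\lambda_0}2\E\bigl(\norm{y-z}^2-\norm{w_0^+-z}^2\bigr)+\frac{17}{128}\lambda_0d_0^2.
\end{equation}

Insert \eqref{eq:noise} and \eqref{eq:tseng} into the expectation of \eqref{eq:one-step}. The positive coefficient of $\lambda_jd_j^2$ is at most $5/16$ for $j\ge1$, and it is $41/128$ for $j=0$. Both are below $1/2$, so
\[
\mu\E\norm{y_k-z}^2\le\frac{\lambda_0}2\E\bigl(\norm{w_0-z}^2-\norm{w_0^+-z}^2\bigr)+\sum_{j=1}^P\frac{\lambda_j}2\E\bigl(\norm{w_j-z}^2-\norm{y_k-z}^2\bigr).
\]

Now sum over $k$. The first term telescopes to at most $\frac{\lambda_0}2\norm{x-z}^2$. For $j\ge1$, split the steps into consecutive blocks of length $2^j$. On the first block $w_j=x$. On each later block, $w_j$ is the average of the iterates of the preceding block. By Jensen's inequality, level $j$ contributes at most $\frac{\lambda_j}22^j\norm{x-z}^2=\frac{\lambda_0}2\norm{x-z}^2$. Applying Jensen's inequality to the output gives
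\[
\E\norm{x^+-z}^2\le\frac{(P+1)\lambda_0}{2\mu\,2^P}\norm{x-z}^2\le\frac1{16}\norm{x-z}^2.\qedhere
\]
\end{proof}

\subsection{Shifted roots and the certificate}
This part adapts the root-tracking argument of~\cite{zhou26}. Let $e_r=\hat v_r-F(x_r)$, $z_r=z(e_r)$ and $D_r=\rms{x_r-z_r}$. Then $e_0=0$ and $D_0\le R$. Lemma~\ref{lem:contract} gives $\rms{x_{r+1}-z_r}\le D_r/4$. Hence $\rms{x_{r+1}-x_r}\le5D_r/4$, and Lemma~\ref{lem:diff} gives $\rms{e_{r+1}-e_r}\le\mu D_r/4$. By \eqref{eq:shift}, $D_{r+1}\le D_r/4+D_r/4$. Consequently
\[
D_r\le2^{-r}R,\qquad \rms{e_r}\le\mu R/2.
\]

Write $x,z,e$ for the values at $r=\bar r$. The definition of the resolvent shows that $g\in G(y)$. Since $z=J_{B/\lambda_0}(z-(F(z)+e)/\lambda_0)$ and $\lambda_0=2L_K$, nonexpansiveness gives $\norm{y-z}\le\frac32\norm{x-z}$. Thus $\norm{y-x}\le\frac52\norm{x-z}$. Moreover,
\[
F(y)+g=F(y)-F(x)+\lambda_0(x-y)-e-\mu(y-z)-\mu(z-u_0),
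\]
and $\mu\norm{z-u_0}\le\norm e+\mu R$ by \eqref{eq:shift}. Using $\mu\le\lambda_0$ and the choice of $\bar r$,
\[
\rms{F(y)+g}\le\Bigl(\frac{15}4\lambda_0+\frac32\mu\Bigr)D_{\bar r}+2\rms e+\mu R\le6\lambda_02^{-\bar r}R+2\mu R\le3\mu R=\varepsilon.
\]

\subsection{Oracle complexity}
We have $P,\bar r=\cO(\ell)$ and $2^P=\cO(\ell\lambda_0/\mu)$. In one run of \textsc{Contract}, level $j$ makes $2^{P-j}$ calls to $\Diff$ with accuracy $2^{-j}\lambda_0/8$. Their total expected cost is
\[
\cO\bigl(2^P\ell^{7/2}\Lambda/\lambda_0\bigr)=\cO\bigl(\ell^{9/2}\Lambda/\mu\bigr).
\]
The same bound covers line~\ref{line:tseng} and the update of $\hat v_r$. Summing over levels and outer stages gives $\cO(\ell^{13/2}\Lambda R/\varepsilon)$ calls, in addition to the $n$ calls for $F(u_0)$. The number of resolvents is $\bar r2^P+1=\cO(\ell^2L_KR/\varepsilon)$. The schedule of calls to $\Diff$ is fixed, so the algorithm is oblivious whenever $\Diff$ is. This proves Theorem~\ref{thm:upper}. \qed

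\section{Proof of the Lower Bound}\label{app:lower}
Take $G=0$ and $u_0=0$. The resolvent is then the identity and gives no information. We may assume $M<\infty$. The bounds on expected cost and expected residual remain valid after averaging over any finite family of instances.

\subsection{The additive term}
We use the hidden offset of~\cite[Appendix~C]{zhou26}. Choose $s\in K$ with $\norm s_1=L_K$, a uniform index $i_*$, and an independent uniform sign $\theta$. On $\R$, let
\[
F_i(x)=ns_ix-nL_K\theta R\,\one\{i=i_*\},\qquad\text{so that}\qquad F(x)=L_K(x-\theta R).
\]
Fix the seed. Let $q$ be the number of distinct indices queried when every response is $ns_ix$. Then $i_*$ is found with probability $q/n$, and the expected cost is at least $(1+\dots+q)/n+(1-q/n)q\ge q/2$. Averaging over the seed, $i_*$ is found with probability at most $2M/n$. If it is not found, the output is independent of $\theta$ and has mean residual at least $L_KR$. Since $\varepsilon\le L_KR/2$,
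\begin{equation}\label{eq:additive}
M\ge n/4.
\end{equation}

\subsection{A search game}
Fix $a,t$ attaining the relevant maximum in \eqref{eq:Lambda}, and write $\Lambda=a\sqrt t\,N$. Then $1\le N\le n$. We define a random tuple $I=(I_1,\dots,I_t)$ of distinct indices whose underlying set lies in $\cH_a$.
\begin{itemize}
\item In the adaptive model, $I$ is uniform among all $t!\,n_t(a)=N^t$ such tuples.
\item In the oblivious model, $I$ is uniform among $\nu_t(a)=N/t$ fixed disjoint tuples.
\end{itemize}
A query $i$ is answered by $r$ if $i=I_r$, in which case position $r$ is \emph{discovered}. Otherwise the answer is ``no''. Put $\eta=1/\log_2(4n)\le1/2$. The tuple is \emph{exposed} once more than $(1-\eta)t$ positions have been discovered.

\begin{lemma}\label{lem:search}
In either model, a deterministic strategy exposes $I$ within $N/32$ queries with probability at most $1/8$.
\end{lemma}
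\begin{proof}
Let $q=\lfloor N/32\rfloor$; we may assume $q\ge1$. In the oblivious model, a fixed list of $q$ indices contains more than half of at most $2q/t$ of the disjoint tuples. The probability is at most $2q/N$.

In the adaptive model, encode a tuple exposed within $q$ queries as follows. Record which positions were discovered. For each of them record the time of its first discovery, and for each other position $r$ record $I_r$. These data determine every answer in turn, hence every query, and hence the tuple. The number of exposed tuples is therefore at most $2^tq^tn^{\eta t}\le(4q)^t$. The probability is at most $(4q/N)^t\le1/8$.
\end{proof}

\subsection{The hard family}
Let $\kappa=a\sqrt tR/\varepsilon$. Then $\Lambda R/\varepsilon=N\kappa$ and $\kappa\le L_KR/\varepsilon$. If $\kappa\le1$, the theorem follows from \eqref{eq:additive}. Otherwise set
\[
\delta=\frac1{12\kappa^{3/2}},\qquad A=1+\log_2\frac1\delta,\qquad b=\left\lceil\frac2\eta\log\frac1\delta\right\rceil,\qquad m=\left\lfloor\frac{\kappa}{500A(b+1)}\right\rfloor.
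\]
We will show that
\begin{equation}\label{eq:goal}
M\ge N(m-1)/256.
\end{equation}
With \eqref{eq:additive}, this gives $N\kappa/(500A(b+1))\le256M+2n\le264M$. Since $A(b+1)=\cO(\ell^3)$, Theorem~\ref{thm:lower} follows. Inequality \eqref{eq:goal} is trivial for $m\le1$, so assume $m\ge2$ and put
\[
H=m(b+1)\le\frac{\kappa}{500A},\qquad \rho=\frac1{2\sqrt H}.
\]
Because $H\le\kappa$, we have $3H\delta\le\rho/2$.

\paragraph{The chain of trees.}
A \emph{block} has one coordinate $e_w$ for each word $w$ over $[t]$ of length at most $b$. For a letter $r\in[t]$, let $S_re_w=e_{wr}$ if $|w|<b$, and $S_re_w=0$ if $|w|=b$. Define
\[
S=\frac1{\sqrt t}\sum_{r=1}^tS_r,\qquad \chi_l=t^{-l/2}\sum_{|w|=l}e_w\quad(0\le l\le b).
\]
For $1\le l\le b$, the map $S$ sends the words of length $l-1$ isometrically into the words of length $l$, and $S^\top\chi_l=\chi_{l-1}$. Each $\chi_l$ is a unit vector.

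Let $\sh_\theta(v)=(1-\theta/\norm v)_+v$, with $\sh_\theta(0)=0$. This map is nonexpansive in $v$ and $1$-Lipschitz in $\theta$, and it moves $v$ by at most $\theta$. Let $z=(z_1,\dots,z_m)\in\R^{d_0}$ consist of $m$ blocks. Define
\[
\bar z_j=\sh_\delta(z_j),\qquad \gamma_0=\rho,\qquad \gamma_j=\bigl(\ip{\bar z_j}{\chi_b}-\delta\bigr)_+,\qquad T(z)_j=S\bar z_j+\gamma_{j-1}e_\emptyset.
\]
The map $S$ reads only the nonleaf coordinates of $\bar z_j$, and its range is orthogonal to $e_\emptyset$. The gate $\gamma_j$ reads only the leaf coordinates of $\bar z_j$. Hence $T$ is nonexpansive. Also $\norm{T(0)}=\rho$.

\paragraph{Distribution among the components.}
Split $\bar z_j$ into a hidden part $h_j$ and a public part $p_j$:
\[
\theta_j=\max\Bigl\{\delta,\ 2\max_{j'>j}\norm{z_{j'}}\Bigr\},\qquad h_j=\sh_{\theta_j}(z_j),\qquad p_j=\bar z_j-h_j,
\]
where $\theta_m=\delta$. Draw independent tuples $I^1,\dots,I^m$ from the distribution of the search game, and fix one public tuple $I^0$ in its support. Define
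\begin{equation}\label{eq:Ti}
T_i(z)_j=\frac1{\sqrt t}\sum_{r=1}^t\Bigl(\one\{I^j_r=i\}S_rh_j+\one\{I^0_r=i\}S_rp_j\Bigr)+\frac{\one\{i\in I^0\}}t\,\gamma_{j-1}e_\emptyset.
\end{equation}
Then $\sum_iT_i=T$.

\paragraph{Hiding the coordinates.}
Let $U:\R^{d_0}\to\R^d$ be the isometry given by a uniformly random injection of coordinates, independent of the tuples. The dimension $d$ is chosen below. Let $\Psi:\R^d\to\R^d$ project onto the unit ball and then soft-threshold each coordinate at $\delta/\sqrt{d_0}$. This map is nonexpansive and increases the absolute value of no coordinate. Each $\Psi(x)$ has norm at most $1$ and at most $d_0/\delta^2$ nonzero entries. With $z(x)=U^\top\Psi(x)$, set
\[
f_i(x)=\frac{\one\{i\in I^0\}}t\,x-UT_i(z(x)),\qquad \Phi(x)=\sum_if_i(x)=x-UT(z(x)).
\]
The instance is
\begin{equation}\label{eq:instance}
F_i(x)=\frac{n\alpha R}2f_i\Bigl(\frac{2x}R\Bigr),\qquad F(x)=\frac{\alpha R}2\Phi\Bigl(\frac{2x}R\Bigr),\qquad \alpha=\frac{a\sqrt t}{15A}.
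\end{equation}

\begin{lemma}\label{lem:valid}
Every realization of \eqref{eq:instance} satisfies Assumption~\ref{ass:main}.
\end{lemma}
\begin{proof}
The map $x\mapsto UT(z(x))$ is nonexpansive, so $\Phi$ is monotone. This map takes values in the ball of radius $1+\rho\le2$, so it has a fixed point there by Brouwer's theorem. Hence $F$ has a zero of norm at most $R$.

Suppose $\norm z\le1$. If $h_j\ne0$, then $\norm{z_j}>\delta$ and $\norm{z_j}>2\norm{z_{j'}}$ for all $j'>j$. At most $A$ indices $j$ can have this property.

Fix $x\ne x'$, and let $\Delta$ denote the difference of a quantity between these points. Then $\norm{\Delta h_j}\le\norm{\Delta z_j}+|\Delta\theta_j|\le3\norm{\Delta x}$, and at most $2A$ of the vectors $\Delta h_j$ are nonzero. Thus
\[
\sum_j\norm{\Delta h_j}\le6A\norm{\Delta x},\qquad \norm{\Delta p}\le(1+6A)\norm{\Delta x},\qquad \norm{\Delta\gamma}\le\norm{\Delta x}.
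\]
An index occupies at most one position in each tuple. By \eqref{eq:Ti},
\[
\sqrt t\,\norm{\Delta f_i}\le\one\{i\in I^0\}(3+6A)\norm{\Delta x}+\sum_{j=1}^m\one\{i\in I^j\}\norm{\Delta h_j}.
\]
The slope vectors of \eqref{eq:instance} have entries $\alpha\norm{\Delta f_i}/\norm{\Delta x}$. Each is therefore bounded coordinatewise by $\sum_{j=0}^mc_j\,a\one_{I^j}$, with $c_j\ge0$ and $\sum_jc_j\le(3+12A)/(15A)\le1$. It lies in $K$ because $K$ is convex and downward closed.
\end{proof}

\subsection{The residual before the last block}
\begin{lemma}\label{lem:residual}
If the last block of $z(x)$ vanishes, then $\norm{\Phi(x)}\ge1/(4H)$. The corresponding residual of $F$ exceeds $4\varepsilon$.
\end{lemma}
\begin{proof}
Write $\varphi=\Phi(x)$, $y=U^\top x$ and $z=z(x)$, so that $U^\top\varphi=y-T(z)$. A \emph{layer} consists of the words of one length in one block. Number the layers $1,\dots,H$, first by block and then by length. Let $y^{[k]}$ and $\varphi^{[k]}$ be the parts of $y$ and $U^\top\varphi$ in layer $k$.

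Suppose $\norm x>1$. The first layer of $T(z)$ has norm $\rho$. For $k\ge2$, layer $k$ of $T(z)$ has norm at most $\norm{y^{[k-1]}}$, since $\Psi$ and $\sh_\delta$ only shrink coordinates. By induction,
\[
\norm{y^{[k]}}\le\rho+\sum_{k'\le k}\norm{\varphi^{[k']}}\le\rho+\sqrt H\norm\varphi.
\]
Outside the range of $U$, the vectors $x$ and $\varphi$ agree. Hence $1<\norm x\le\frac12+(H+1)\norm\varphi$, which gives the claim.

Suppose $\norm x\le1$. Then $\norm{y-z}\le\delta$, and $\norm{y_j-\bar z_j}\le2\delta$ for every block $j$. Let $\chi^{[k]}$ be the vector $\chi_l$ belonging to layer $k$, and put $\zeta_k=\ip{y}{\chi^{[k]}}$. We have $\ip{T(z)}{\chi^{[1]}}=\rho$, and $\ip{T(z)}{\chi^{[k]}}\ge\zeta_{k-1}-3\delta$ for $k\ge2$. Also $\zeta_H\le\delta$ because $z_m=0$. Summing over the layers,
\[
\Bigl\langle U^\top\varphi,\sum_k\chi^{[k]}\Bigr\rangle\le\zeta_H-\rho+3(H-1)\delta\le-\rho/2.
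\]
Therefore $\norm\varphi\ge\rho/(2\sqrt H)=1/(4H)$.

In both cases, the residual of $F$ is at least $\alpha R/(8H)\ge\frac{500}{120}\varepsilon>4\varepsilon$.
\end{proof}

\subsection{Unrestricted queries and expected budgets}
By rescaling, we may regard the algorithm as querying the maps $f_i$. We compare its run with a simulated run that has the same seed and the same instance.

\paragraph{The simulation.}
The simulation keeps a stage $j$, initially $1$, and the set $\mathcal R$ of discovered positions of $I^j$, initially empty. A coordinate is \emph{open} if it lies in a block before $j$, or if it is a word over $\mathcal R$ in block $j$. The empty word of block $j$ is included. The tuples $I^1,\dots,I^{j-1}$ and the locations under $U$ of all open coordinates are disclosed.

On a query $(i,x)$, let $z^\circ$ be $z(x)$ with all closed coordinates set to zero. Submit $i$ to the search game for $I^j$ and update $\mathcal R$. If $I^j$ becomes exposed, pass to stage $j+1$ with $\mathcal R=\emptyset$. Answer the query with the formula for $f_i(x)$, using $z^\circ$ in place of $z(x)$. The simulation ends when the algorithm stops, when stage $m$ is reached, or when another query would exceed the budget $4M$.

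We check that each answer is determined by the information disclosed after that query. Let $j$ and $\mathcal R$ be the values before the query.
\begin{itemize}
\item The blocks of $z^\circ$ after $j$ vanish. Hence $h_{j'}=p_{j'}=0$ and $\gamma_{j'}=0$ for $j'>j$. Also $\theta_j=\delta$, so $p_j=0$.
\item Block $j$ of $z^\circ$ has norm at most $1$ and is supported on words over $\mathcal R$, where $|\mathcal R|\le(1-\eta)t$. Hence $\ip{\bar z^\circ_j}{\chi_b}\le(1-\eta)^{b/2}\le\delta$, and $\gamma_j=0$.
\end{itemize}
By \eqref{eq:Ti}, the blocks of $T_i(z^\circ)$ after $j$ are zero. Block $j$ consists of a multiple of $e_\emptyset$ and, if $i=I^j_r$, the vector $t^{-1/2}S_rh_j$, which is supported on words over $\mathcal R\cup\{r\}$. The earlier blocks involve only disclosed tuples and open coordinates. This proves the assertion.

\paragraph{Closed coordinates are rarely touched.}
Given the seed and the disclosed information, the location of each closed coordinate is uniform over at least $d-d_0$ places. For any query point or output $x$ of the simulation, it follows that
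\[
\Prob\bigl(z(x)\ne z^\circ\bigr)\le\frac{d_0^2}{\delta^2(d-d_0)}.
\]
There are at most $4M+1$ such points. Choose $d$ so large that, with probability at least $3/4$, all of them satisfy $z(x)=z^\circ$. On this event the real run agrees with the simulation for as long as the simulation lasts.

\paragraph{Most stages are long.}
Condition on the seed, $U$, and $I^1,\dots,I^{j-1}$. This determines the simulation up to the start of stage $j$ and leaves the law of $I^j$ unchanged. During stage $j$, the indices form a deterministic strategy for the search game. They form a fixed list if the algorithm is oblivious.

Call stage $j$ \emph{short} if it is completed within $N/32$ of its own queries. By Lemma~\ref{lem:search}, this has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than half of the first $m-1$ stages are short. Reaching stage $m$ then takes more than $N(m-1)/64$ queries.

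\paragraph{Conclusion.}
Suppose \eqref{eq:goal} fails, so that $4M<N(m-1)/64$. The real run uses at most $4M$ queries with probability at least $3/4$. This event and the two preceding events occur together with probability at least $1/4$. When they do, the two runs coincide and the algorithm stops before stage $m$. Its output $x$ satisfies $z(x)=z^\circ$, so the last block of $z(x)$ vanishes. By Lemma~\ref{lem:residual}, the residual exceeds $4\varepsilon$. The expected residual thus exceeds $\varepsilon$, a contradiction. This proves \eqref{eq:goal} and Theorem~\ref{thm:lower}. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
\paragraph{(a)}
Let $a_t=\max\{a:a\one_{[t]}\in K\}$. For $0<a\le a_t$, we have $t!\,n_t(a)=n!/(n-t)!\in[(n/e)^t,n^t]$. For larger $a$ the count is zero. Hence
\[
\Lad\le n\max_t\sqrt t\,a_t\le e\Lad.
\]
Clearly $\sqrt t\,a_t\le\max_{s\in K}\norm s$. Conversely, $s_{(t)}\le a_t$ for $s\in K$, so $\norm s^2\le(1+\log n)\max_tta_t^2$. This proves the first claim. The $p$th moment condition has $a_t=Ln^{1/p-1}t^{-1/p}$. The maximum is attained at $t=1$ for $p\le2$ and at $t=n$ for $p\ge2$.

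\paragraph{(b)}
Here $K=\{s\ge0:\sum_is_i^2/q_i\le L^2\}$. If $E\in\cH_a$ and $|E|=t$, the inequality of arithmetic and geometric means gives $(a\sqrt t)^t\le L^t\prod_{i\in E}\sqrt{q_i}$. Summing over ordered tuples yields $(a\sqrt t)^t\,t!\,n_t(a)\le(L\sum_i\sqrt{q_i})^t$, which is the first inequality. Taking $t=1$ and $a=L\sqrt{q_{(k)}}$ gives $L\sqrt{q_{(k)}}\le\Lad/k$. Summing over $k$ gives the second.

\paragraph{(c)}
If exactly $k\ge1$ indices satisfy $L_i/n\ge a$, then $\cH_a$ consists of the subsets of $[k]$. The corresponding terms in \eqref{eq:Lambda} are at most $(L_k/n)\sqrt k\cdot k$. The choice $a=L_k/n$, $t=k$ gives at least $1/e$ times this value.

\paragraph{(d)}
Write $n=h^2$, so that $K=\{s\ge0:\sum_l\max_{i\in B_l}s_i\le L/h\}$. At $a=L/h$, the singletons give $\Lad\ge Lh$ and the $h$ blocks give $\Lob\ge Lh^{3/2}$.

For the upper bound, fix $a,t$ with $n_t(a)>0$. Let $r$ be the largest number of blocks met by a $t$-element member of $\cH_a$. Then $a\le L/(hr)$, $t\le rh$, and
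\[
t!\,n_t(a)\le\min\Bigl\{n^t,\ \binom hr(rh)^t\Bigr\}.
\]
If $t\le2r$, the first estimate bounds the term in \eqref{eq:Lambda} by $Lh\sqrt{2/r}$. If $t>2r$, then $\binom hr^{1/t}\le\sqrt{eh/r}$, and the second estimate bounds it by $L\sqrt{rh}\sqrt{eh/r}=\sqrt e\,Lh$.

\paragraph{(e)}
Let $\Lob=at^{3/2}\nu$, witnessed by $\nu$ disjoint $t$-element members of $\cH_a$. Their $t\nu$ elements are singletons in $\cH_a$, so $\Lad\ge at\nu$. By convexity their union belongs to $\cH_{a/\nu}$, so $\Lad\ge(a/\nu)(t\nu)^{3/2}/e$. The geometric mean of the two bounds gives
\[
\Lad\ge\frac{at^{5/4}\nu^{3/4}}{\sqrt e}=\frac{\Lob}{\sqrt e\,(t\nu)^{1/4}}\ge\frac{\Lob}{\sqrt e\,n^{1/4}}.
\]
This completes the proof. \qed

\end{document}
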